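# Existence and Uniqueness of Optimal Controls for a Small Tikhonov Parameter: A Critical Exponent for Semilinear Parabolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the tracking problem for a semilinear parabolic equation in dimension $n\le3$. The target and the initial datum are bounded, and the control is unconstrained and acts on the whole domain. In two situations we prove that, for every sufficiently small Tikhonov parameter, there is exactly one global solution, and that it is bounded. In the first one, the nonlinearity satisfies a sign condition and has arbitrary growth. In the second one, the operator is the Laplacian in a $C^2$ domain and the nonlinearity behaves at infinity like a power of order $m>1$ with arbitrary signs, so that blow-up is allowed, and $(n-1)(m-1)<8$. This bound is sharp. For $n=3$, $m=5$, and for $n=2$ and every $m\ge9$, we construct radially symmetric problems that have either no solution or infinitely many, for arbitrarily small Tikhonov parameters.

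**Keywords** Optimal control · Tikhonov term · Uniqueness of global solutions · Blow-up · Critical exponent · Symmetry breaking

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded Lipschitz domain with boundary $\Gamma$. Given $T>0$, we write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. For $\lambda>0$ we study the problem

$$(\mathrm P_\lambda)\qquad \min\ J_\lambda(y,u)=\frac12\int_Q(y-y_d)^2\,dx\,dt+\frac\lambda2\int_Qu^2\,dx\,dt,$$

where $y$ and $u$ are related by

$$\begin{cases}\partial_ty+Ay+a(x,t,y)=u&\text{in }Q,\\ y=0&\text{on }\Sigma,\\ y(0)=y_0&\text{in }\Omega,\end{cases}\qquad Ay=-\sum_{i,j=1}^n\partial_{x_j}[a_{ij}(x)\partial_{x_i}y].\tag{1}$$

Equation (1) may have no solution up to time $T$ for a given control. Hence, following [13], we minimize over the *admissible pairs*. These are the pairs satisfying (1) with $u\in L^2(Q)$, $a(\cdot,\cdot,y)\in L^2(Q)$ and $y\in W(0,T)=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. The norms of $L^2(Q)$, $L^2(\Omega)$ and $L^\infty$ are denoted by $\|\cdot\|_Q$, $\|\cdot\|_\Omega$ and $\|\cdot\|_\infty$. Two hypotheses hold in the whole paper.

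**Assumption 1** $a_{ij}\in L^\infty(\Omega)$, and there is $\Lambda>0$ such that $\sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\Lambda|\xi|^2$ for a.a. $x\in\Omega$ and all $\xi\in\mathbb R^n$.

**Assumption 2** $y_0\in L^\infty(\Omega)$ and $y_d\in L^\infty(Q)$. The function $a$ is measurable in $(x,t)$ and of class $C^2$ in $y$. Moreover, $a$, $\partial_ya$ and $\partial_y^2a$ are bounded in $Q\times[-K,K]$ for every $K>0$.

Suppose that $\partial_ya$ is bounded from below. Then the Tikhonov term is known to give a bounded optimal control; see [6], [5, Theorem 4] and [7]. Uniqueness is stated as an open question by Casas in [5, Section 2.2]. Ali, Deckelnick and Hinze [1] treated monotone elliptic equations with a structural condition that implies polynomial growth. They showed that a stationary point is the unique global solution if its adjoint state lies below a threshold, which tends to zero with $\lambda$. In the opposite direction, Pighin [14] and Christof and Hafemeyer [8] proved nonuniqueness for suitable data, chosen once the Tikhonov parameter has been fixed.

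For equations with blow-up, existence is already delicate. Lions [13] obtained it by adapting the norm of the tracking term to the nonlinearity. Amann and Quittner [2] used a priori estimates to treat final observations under growth restrictions. Optimality conditions for nonmonotone elliptic equations have been studied recently in [17].

Here the data are fixed, of any size, and $\lambda$ is small. We will see that no monotonicity is needed in this regime. We use one of the following two hypotheses.

**Assumption 3** There is $C_a\ge0$ such that

$$a(x,t,y)\,y\ge-C_a(1+y^2)\quad\text{for a.a. }(x,t)\in Q\text{ and all }y\in\mathbb R.\tag{2}$$

**Assumption 4** $A=-\Delta$, $\Gamma$ is of class $C^2$, $a$ depends only on $y$, and for some $m>1$

$$\lim_{y\to\pm\infty}\frac{a(y)}{|y|^m}=\kappa_\pm\in\mathbb R\setminus\{0\}.\tag{3}$$

Condition (2) holds if $\partial_ya$ is bounded from below. Thus the first theorem answers the question of [5] for bounded data, no control constraints and small $\lambda$.

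**Theorem 1** *Under Assumptions 1, 2 and 3, there exist $\lambda_0>0$ and $M>0$ such that $(\mathrm P_\lambda)$ has a unique solution $(\bar y,\bar u)$ for every $\lambda\in(0,\lambda_0]$. It satisfies*

$$\|\bar y\|_\infty+\sqrt\lambda\,\|\bar u\|_\infty\le M,\tag{4}$$

*and for every admissible pair $(y,u)$*

$$J_\lambda(y,u)\ge J_\lambda(\bar y,\bar u)+\frac14\|y-\bar y\|_Q^2+\frac\lambda4\|u-\bar u\|_Q^2.\tag{5}$$

*The constants $\lambda_0$ and $M$ depend on $y_0$ and $y_d$ only through a bound for their $L^\infty$ norms.*

Our main results concern Assumption 4. It covers $a(y)=-|y|^{m-1}y$ with $m>2$, and every polynomial of degree $m\ge2$.

**Theorem 2** *Under Assumptions 2 and 4, all the conclusions of Theorem 1 hold provided that*

$$(n-1)(m-1)<8.\tag{6}$$

Thus $m$ is arbitrary if $n=1$, $m<9$ if $n=2$, and $m<5$ if $n=3$. In the plane every power is subcritical in the sense of Sobolev, so the value 9 could be taken for a defect of the proof. The next theorem shows that it is not.

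**Theorem 3** *Let $\Omega=\{|x|<2\}$, $A=-\Delta$, $y_0=0$ and $T>0$.*

*(i) Let $n=3$ and $a(y)=-y^5$. There is a radial target $y_d\in L^\infty(\Omega)$ such that $(\mathrm P_\lambda)$ has no radial solution for any sufficiently small $\lambda$.*

*(ii) Let $n=2$ and $m\ge9$. There exist $a\in C^2(\mathbb R)$ with $a(y)=-|y|^{m-1}y+o(|y|^m)$ as $|y|\to\infty$, a radial target $y_d\in L^\infty(\Omega)$, and a sequence $\lambda_k\to0$, such that $(\mathrm P_{\lambda_k})$ has no radial solution.*

*For these values of $\lambda$, the set of solutions is either empty or uncountable.*

We do not decide which of the two alternatives occurs. Nor do we treat $n=3$ with $m>5$, or prove that the lower order term in (ii) can be removed.

The following heuristic count explains (6). Consider a sign-changing solution of $-\Delta w=|w|^{m-1}w$ concentrated along a curve, with width $d$ and amplitude $d^{-2/(m-1)}$. Once it has been created, such a filament needs almost no control, and it can absorb heat in place of the control. Its cost is smallest for $d=\sqrt\lambda$, when it is of order $\lambda^{\frac{n-1}2-\frac2{m-1}}$. It acts on a tube of radius $\lambda^{1/4}$, so it can save an amount of order $\lambda^{\frac{n-1}4}$. The two quantities balance when $(n-1)(m-1)=8$.

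Several tools come from earlier work. Global optimality is checked through an exact expansion of the cost, as in [1]. The scale $\lambda^{1/4}$ belongs to the singular perturbation theory of linear control problems [12]. The joint use of the energy identity and of the equation tested with its solution is classical in blow-up theory; see [10] and [2]. We also use Pohozaev's identity [15], and Sect. 5 relies on the stationary solutions of [16] and [3, 9]. The main new step is Lemma 3, where (6) appears.

The paper is organized as follows. In Sect. 2 we construct a solution of the optimality system satisfying (4). Its global optimality is proved in Sect. 3 under Assumption 3, and in Sect. 4 under Assumption 4 and (6). Section 5 contains the proof of Theorem 3.

## 2 A Stationary Pair with Uniformly Bounded State

From now on $\varepsilon=\sqrt\lambda\le1$. Only Assumptions 1 and 2 are used in this section.

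**Lemma 1** *Given $g_1,g_2\in L^\infty(Q)$, the system*

$$\begin{cases}\varepsilon(\partial_ty+Ay)+p=g_1,&y(0)=y_0,\\ \varepsilon(-\partial_tp+A^*p)-y=g_2,&p(T)=0,\end{cases}\tag{7}$$

*has a unique solution in $W(0,T)^2$. It satisfies*

$$\|y\|_\infty+\|p\|_\infty\le C_0\big(\|y_0\|_\infty+\|g_1\|_\infty+\|g_2\|_\infty\big),\tag{8}$$

*where $C_0$ depends only on $n$, $\Lambda$ and $\max_{i,j}\|a_{ij}\|_\infty$.*

*Proof* The constant will not depend on $\Omega$ or $T$. Hence the change of variables $(x,t)\to(\sqrt\varepsilon x,\varepsilon t)$ allows us to take $\varepsilon=1$. Then (7) is the optimality system for the minimization of $\|y+g_2\|_Q^2+\|w\|_Q^2$ subject to $\partial_ty+Ay=w+g_1$, $y(0)=y_0$. So it has a solution. Let $N$ be the sum of norms on the right of (8).

Given $(x_0,t_0)\in\mathbb R^{n+1}$, put $\varrho=e^{-\gamma(|x-x_0|+|t-t_0|)}$. We test the first equation with $\varrho(y+p)$, the second with $\varrho(p-y)$, and add. The coupling terms give $y^2+p^2$, the time derivatives give $\partial_t(\frac12y^2-\frac12p^2+yp)$, and the products of $\nabla y$ with $\nabla p$ cancel. We obtain

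$$\begin{aligned}\int_Q\varrho\big(y^2+p^2+\Lambda|\nabla y|^2+\Lambda|\nabla p|^2\big)\le{}&\int_\Omega\varrho(\cdot,0)y_0^2+\int_Q\varrho(|g_1|+|g_2|)(|y|+|p|)\\&+C\gamma\int_Q\varrho\big(y^2+p^2+|\nabla y|^2+|\nabla p|^2\big).\end{aligned}$$

For a small fixed $\gamma$ this yields $\int_Q\varrho(y^2+p^2)\le CN^2$. Uniqueness follows. Moreover $w=|y|+|p|$, extended by zero, has $L^2$ norm at most $CN$ on every unit cube of $\mathbb R^{n+1}$.

Now we add $y$ to both sides of the first equation and $p$ to both sides of the second. Duhamel's formula and the Gaussian upper bound for the kernels of $e^{-tA}$ and $e^{-tA^*}$ [4] give

$$w\le CN+k*w,\qquad k(x,t)=C|t|^{-n/2}e^{-c|x|^2/|t|-|t|}.$$

Since $n\le3$, the $L^{3/2}$ norms of $k$ on the cubes of the unit lattice are summable. By Young's inequality, the $L^6$ norm of $w$ on every unit cube is at most $CN$. A second application gives $\|w\|_\infty\le CN$. □

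**Proposition 1** *Let $M=C_0(\|y_0\|_\infty+\|y_d\|_\infty)+1$. For every sufficiently small $\lambda$ there is an admissible pair $(\bar y,\bar u)$ satisfying (4) such that $\bar\varphi=-\lambda\bar u$ belongs to $W(0,T)$ and solves*

$$-\partial_t\bar\varphi+A^*\bar\varphi+\partial_ya(x,t,\bar y)\bar\varphi=\bar y-y_d,\qquad\bar\varphi(T)=0.\tag{9}$$

*Moreover, with $C$ independent of $\lambda$,*

$$|\bar\varphi|\le C\min\{\varepsilon,T-t\},\qquad|-\partial_t\bar\varphi+A^*\bar\varphi|\le C,\qquad|\partial_t\bar y+A\bar y|\le C/\varepsilon.\tag{10}$$

*Proof* To each $(y,p)$ with $\|y\|_\infty+\|p\|_\infty\le M$ we associate the solution of (7) for

$$g_1=-\varepsilon a(\cdot,\cdot,y),\qquad g_2=-y_d-\varepsilon\,\partial_ya(\cdot,\cdot,y)p.$$

By Lemma 1 and Assumption 2, this is a contraction of that ball into itself for small $\varepsilon$. Let $(\bar y,\bar p)$ be the fixed point, and set $\bar\varphi=\varepsilon\bar p$ and $\bar u=-\bar p/\varepsilon$. Then (1), (4), (9) and the last two bounds in (10) hold. The first bound follows from $|\bar\varphi|\le M\varepsilon$ and the maximum principle. □

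Given an admissible pair $(y,u)$, we set

$$z=y-\bar y,\qquad v=u-\bar u,\qquad f=a(\cdot,\cdot,y)-a(\cdot,\cdot,\bar y),\qquad R=f-\partial_ya(\cdot,\cdot,\bar y)z.$$

Then

$$\partial_tz+Az+f=v,\qquad z(0)=0.\tag{11}$$

Testing (9) with $z$ we get $\int_Q(\bar y-y_d)z=\int_Q\bar\varphi(v-R)$. Since $\bar\varphi+\lambda\bar u=0$, it follows that

$$J_\lambda(y,u)-J_\lambda(\bar y,\bar u)=\frac12\|z\|_Q^2+\frac\lambda2\|v\|_Q^2-\int_Q\bar\varphi R.$$

Therefore Theorems 1 and 2 will be proved if we show that, for small $\lambda$ and all admissible pairs,

$$\Big|\int_Q\bar\varphi R\Big|\le\frac14\big(\|z\|_Q^2+\lambda\|v\|_Q^2\big).\tag{12}$$

## 3 Nonlinearities Satisfying a Sign Condition

In this case (12) follows from a truncation argument.

*Proof of Theorem 1* Let $K\ge M+1$. Where $|z|\ge K$, the functions $y$ and $z$ have the same sign and $1\le|y|\le2|z|$. Hence (2) gives $f\operatorname{sign}z\ge-C|z|$ there, and consequently

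$$|R|\le f\operatorname{sign}z+C|z|\quad\text{where }|z|\ge K.$$

The function $h(s)=\operatorname{sign}(s)\min\{1,(|s|-K)^+/K\}$ is Lipschitz and nondecreasing, and $|h(s)|\le|s|/K$. Testing (11) with $h(z)$ we obtain $\int_Qfh(z)\le\int_Qvh(z)$. Thus

$$\int_{\{|z|\ge2K\}}|R|\le\int_Q|R||h(z)|\le\frac1K\big(\|v\|_Q\|z\|_Q+C\|z\|_Q^2\big).$$

Where $|z|<2K$, Taylor's formula gives $|R|\le C_Kz^2$. Since $|\bar\varphi|\le M\varepsilon$, we conclude that

$$\Big|\int_Q\bar\varphi R\Big|\le\Big(\frac M{2K}+C_K'\varepsilon\Big)\big(\|z\|_Q^2+\lambda\|v\|_Q^2\big).$$

Taking first $K$ large and then $\varepsilon$ small, we get (12). □

## 4 Nonlinearities That Allow Blow-Up

In this section Assumption 4 holds. The preceding bound for $\int_Q|R|$ is no longer available. Instead, we split $Q$ into small cylinders. Where the perturbation is large, we exploit cancellations by integrating by parts. On the other cylinders we prove that $z$ cannot concentrate.

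For $|b|\le M$ and $z\in\mathbb R$ we write

$$f(b,z)=a(b+z)-a(b),\qquad F(b,z)=\int_0^zf(b,s)\,ds,\qquad R(b,z)=f(b,z)-a'(b)z.$$

Note that $R=\partial_bF$. Let $\sigma(z)=|z|/\kappa_\pm$ for $\pm z\ge0$. For every $\eta>0$ and $w\ge1$ we have

$$|zf|+|F|\le C(z^2+|z|^{m+1}),\qquad f\sigma(z)\ge\tfrac12|z|^{m+1}-Cz^2,\tag{13}$$

$$|zf-(m+1)F|\le\eta|z|^{m+1}+C_\eta z^2,\tag{14}$$

$$|R|\,w\le\eta|z|^{m+1}+C_\eta w^mz^2.\tag{15}$$

Indeed, $zf$, $F$ and $R$ are $O(z^2)$ on bounded sets, and $f=(\kappa_\pm+o(1))|z|^m$ as $z\to\pm\infty$, uniformly in $b$. This gives (13) and (14). For (15) with $|z|\ge1$, use $|R|\le C|z|^m$ and distinguish whether $Cw\le\eta|z|$ or not.

### 4.1 Estimates for the Elliptic Equation

We consider, for $0<\tau\le1$ and a measurable function $b$ with $|b|\le M$, the equation

$$-\Delta z+\tau f(b,z)=g\quad\text{in }\mathcal O,\tag{16}$$

where $\mathcal O$ is a bounded open set and $g\in L^2(\mathcal O)$. The first lemma is valid for every $m>1$.

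**Lemma 2** *Let $z\in H^1(\mathcal O)\cap L^\infty(\mathcal O)$ solve (16), and let $\zeta\ge0$ be a Lipschitz function with $\zeta z\in H_0^1(\mathcal O)$. Set*

$$E_\zeta=\int\zeta^2\Big(\frac12|\nabla z|^2+\tau F(b,z)\Big),\qquad r_\zeta=\int\big[(\zeta^2+|\nabla\zeta|^2)z^2+\zeta^2|gz|\big].$$

*Then, with positive constants depending only on $a$ and $M$,*

$$\tau\int\zeta^2|z|^{m+1}\le C\int\zeta^2|\nabla z|^2+Cr_\zeta,\tag{17}$$

$$\int\zeta^2|\nabla z|^2\le C\tau\int\zeta^2|z|^{m+1}+Cr_\zeta,\tag{18}$$

$$E_\zeta\ge c\int\zeta^2\big(|\nabla z|^2+\tau|z|^{m+1}\big)-Cr_\zeta.\tag{19}$$

*Proof* Testing (16) with $\zeta^2\sigma(z)$ and using (13), we get (17). Testing with $\zeta^2z$, we get

$$\int\zeta^2(|\nabla z|^2+\tau zf)=\int\zeta^2gz-2\int\zeta z\nabla\zeta\cdot\nabla z,\tag{20}$$

which implies (18). From (20) we also have

$$(m+1)E_\zeta=\frac{m-1}2\int\zeta^2|\nabla z|^2+\tau\int\zeta^2\big((m+1)F-zf\big)+\int\zeta^2gz-2\int\zeta z\nabla\zeta\cdot\nabla z.$$

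Now (19) follows from (17) and from (14) with $\eta$ small. □

Let $B_r$ be the ball of radius $r$ centered at the origin. For $x_0\in\mathbb R^n$ we put $\Omega_\tau=\tau^{-1/2}(\Omega-x_0)$. The next lemma removes the factor $\tau$ in front of the gradient.

**Lemma 3** *Assume (6) and let $L>0$. There exist $\delta,\tau_0,C>0$, independent of $x_0$, with the following property. Let $\tau\le\tau_0$, let $\mathcal O$ be either $B_4$ or $B_4\cap\Omega_\tau$, and suppose that $|\nabla b|\le L$. Let $z\in H^2(\mathcal O)\cap L^\infty(\mathcal O)$ solve (16) and vanish on $\partial\mathcal O\cap B_4$. If*

$$D:=\int_{\mathcal O}\big(z^2+g^2+\tau|\nabla z|^2\big)\le\tau^{-\delta},$$

*then $\int_{\mathcal O\cap B_3}|\nabla z|^2\le CD$.*

*Proof* We extend $z$ and $g$ by zero to $B_4$, and put $e=|\nabla z|^2+\tau|z|^{m+1}+z^2$.

*Step 1: A Pohozaev inequality.* For small $\tau$ there is a $C^1$ vector field $X$ in $B_4$, tangent to $\partial\mathcal O\cap B_4$, with $|X|\le C$ and $|DX-I|\le C\sqrt\tau$. If $\mathcal O=B_4$, take $X=x$. Otherwise choose $\xi\in\partial\mathcal O\cap B_4$ and let $d$ be the signed distance to $\partial\Omega_\tau$. Since $|D^2d|\le C\sqrt\tau$ in $B_4$, we can take

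$$X=x-\xi+\big[d-(x-\xi)\cdot\nabla d\big]\nabla d.$$

Let $0\le\zeta\le1$ be Lipschitz with compact support in $B_4$, and $Y=\zeta^2X$. We multiply (16) by $Y\cdot\nabla z$. No boundary terms appear, because $Y$ is tangent to the boundary and $z$ vanishes on it. As $\partial_bF=R$, we get

$$\int\Big[DY\nabla z\cdot\nabla z-\operatorname{div}Y\Big(\frac12|\nabla z|^2+\tau F\Big)\Big]=\int gY\cdot\nabla z+\tau\int RY\cdot\nabla b.$$

We add (20) multiplied by $n/(m+1)$. The leading terms on the left are

$$c_0\int\zeta^2|\nabla z|^2+\frac{n\tau}{m+1}\int\zeta^2\big(zf-(m+1)F\big),\qquad c_0=1-\frac n2+\frac n{m+1}.$$

Here $c_0>0$, since (6) gives $m<5$ when $n=3$. By (14) and (15), for every $\eta>0$,

$$c_0\int\zeta^2|\nabla z|^2\le(\eta+C\sqrt\tau)\int\zeta^2e+C_\eta D+C\int|\nabla\zeta|\,e.$$

For $\eta$ and $\tau$ small, (17) allows us to absorb the first term on the right. Hence

$$\int\zeta^2|\nabla z|^2\le CD+C\int\big(|\nabla\zeta|\,e+|\nabla\zeta|^2z^2\big).\tag{21}$$

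*Step 2: Choice of a thin shell.* By (6), $\beta=(n-1)(m-1)/4<2$. Fix $\delta>0$ such that $1/\delta$ is an integer and $m\delta\le\min\{1,2-\beta\}$. For $k=0,\dots,1/\delta$ put $r_k=4-k\delta$ and $N_k=\tau^{k\delta-1}$. We prove by induction that

$$\int_{B_{r_k}}|\nabla z|^2\le C_kN_kD.\tag{22}$$

This holds for $k=0$, and for $k=1/\delta$ it is the assertion of the lemma.

Assume (22) for some $k<1/\delta$. We divide $\{r_{k+1}<|x|<r_k\}$ into $\lceil N_{k+1}^{1/2}\rceil$ concentric shells of equal width $5h$. Then $cN_{k+1}^{-1/2}\le h\le N_{k+1}^{-1/2}$, and one of the shells, $S''$, satisfies

$$\int_{S''}\big(z^2+g^2+N_k^{-1}|\nabla z|^2\big)\le ChD.\tag{23}$$

Split $S''$ into five layers of width $h$. Let $S$ be the middle layer and $S'$ the union of the three middle ones. We apply (21) with a radial $\zeta$ that decreases linearly from 1 to 0 across $S$. We then estimate $\int_S|\nabla z|^2$ by (18), with a cutoff function equal to 1 on $S$ and vanishing outside $S'$. With (23) this gives

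$$\int_{B_{r_{k+1}}}|\nabla z|^2\le CD+\frac Ch\int_{S'}\big(h^{-2}z^2+g^2+\tau|z|^{m+1}\big)\le CN_{k+1}D+\frac{C\tau}h\int_{S'}|z|^{m+1}.$$

*Step 3: The nonlinear term in the shell.* Let $\chi$ be equal to 1 on $S'$ and to 0 outside $S''$, with $|\nabla\chi|\le1/h$. From (23) and $h^{-2}\le CN_k$ we get $\|\chi z\|_{L^2}^2\le ChD$ and $\|\nabla(\chi z)\|_{L^2}^2\le ChN_kD$. The Gagliardo–Nirenberg inequality in $\mathbb R^n$ yields

$$\int_{S'}|z|^{m+1}\le C(hD)^{\frac{m+1}2}N_k^{\frac{n(m-1)}4}.$$

Since $h^2\le\tau^{-\delta}N_k^{-1}$ and $D\le\tau^{-\delta}$, we infer

$$\frac\tau h\int_{S'}|z|^{m+1}\le C\tau^{1-\frac34(m-1)\delta}N_k^\beta D.$$

Finally, $1\le N_k\le1/\tau$ implies $\tau N_k^{\beta-1}\le\tau^{\min\{1,2-\beta\}}\le\tau^{m\delta}$. So the right hand side is at most $C\tau^\delta N_kD=CN_{k+1}D$. This proves (22) for $k+1$. □

### 4.2 The Remainder in One Cylinder

Let $I=(-1,1)$ and $\mathcal C=(B_4\cap\Omega_\tau)\times I$. We fix $\chi\in C_c^\infty(B_2)$, $\chi\geq 0$, whose translates by $\mathbb Z^n$ add up to 1. We consider functions $z,b,p$ in $L^2(I;H^2\cap H_0^1(\Omega_\tau))\cap H^1(I;L^2(\Omega_\tau))$, and a Lipschitz function $\theta$ with compact support in $I$. We assume that $|b|\le M$ and that, with norms taken on $\mathcal C$,

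$$\|\nabla b\|_\infty+\|\partial_tb\|_{L^{2m}}+\|\Delta b\|_{L^2}+\|p\|_\infty+\|\nabla p\|_{L^2}+\|\Delta p\|_{L^2}+\|\theta'\|_\infty\le L.\tag{24}$$

**Lemma 4** *Assume (6). Given $L,\eta>0$, there is $\tau_1>0$ such that the following holds for $\tau\le\tau_1$. If (24) is satisfied and $v:=\partial_tz-\Delta z+\tau f(b,z)$ belongs to $L^2(\Omega_\tau\times I)$, then $\psi=\theta(t)\chi(x)$ satisfies*

$$\tau\Big|\int_{\mathcal C}\psi R(b,z)\,p\Big|+\tau\Big|\int_{\mathcal C}\psi R(b,z)\,\partial_tb\Big|\le\eta D,\qquad D=\int_{\mathcal C}\big(z^2+|\partial_tz|^2+v^2+\tau|\nabla z|^2\big).$$

*Proof* Let $\delta$ be given by Lemma 3.

*Case 1: $D>\tau^{-\delta}$.* We substitute $\tau R=v-\partial_tz+\Delta z-\tau a'(b)z$. Only the terms containing $\Delta z$ need attention. Integrating by parts,

$$\int\psi p\,\Delta z=\int\Delta(\psi p)\,z,\qquad\int\psi\,\partial_tb\,\Delta z=-\int\Delta(\psi b)\,\partial_tz-\int\Delta(b\,\partial_t\psi)\,z.$$

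The second identity is obtained by integrating $\frac d{dt}\int\nabla(\psi b)\cdot\nabla z\,dx$ over $I$. By (24), the quantity to be estimated is at most $C\sqrt D\le C\tau^{\delta/2}D$.

*Case 2: $D\le\tau^{-\delta}$.* For a.a. $t$, the function $z(t)$ solves (16) with $g=v-\partial_tz$. At one such time $t_*$ we have $\int_{B_4\cap\Omega_\tau}(z^2+g^2+\tau|\nabla z|^2)\,dx\le D$. Take $\zeta\in C_c^\infty(B_3)$ with $0\le\zeta\le1$ and $\zeta=1$ in $B_2$. Lemma 3, (17) and (13) give $E_\zeta(t_*)\le CD$.

Since $f$ and $R$ are square integrable, $E_\zeta$ is absolutely continuous, and

$$E_\zeta'=\int\zeta^2g\,\partial_tz\,dx-2\int\zeta\,\partial_tz\,\nabla\zeta\cdot\nabla z\,dx+\tau\int\zeta^2R\,\partial_tb\,dx.\tag{25}$$

We introduce the finite quantities

$$P=\int_{\mathcal C}\zeta^2\big(|\nabla z|^2+\tau|z|^{m+1}\big),\qquad S=\tau\int_{\mathcal C}\zeta^2|R|(1+|\partial_tb|).$$

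From (25) we get $\sup_IE_\zeta\le CD+C\sqrt{DP}+S$. Integrating (19) over $I$, we deduce that $P\le C(D+S)$.

On the other hand, $H^1(B_3\times I)\subset L^4(B_3\times I)$ because $n\le3$. Hence (15) and (24) give, for every $\eta'>0$,

$$S\le\eta'P+C_{\eta'}\tau\,\|(1+|\partial_tb|)^m\|_{L^2}\|\zeta z\|_{L^4}^2\le\eta'P+C'_{\eta'}\tau(P+D).$$

Choosing first $\eta'$ and then $\tau$ small, we obtain $S\le C\eta'D$, with $C$ independent of $\eta'$. The quantity to be estimated is at most $CS$, so the proof is complete. □

### 4.3 Proof of Theorem 2

Let $(y,u)$ be admissible, and let $z$ and $v$ be as in (11). Since $v-f\in L^2(Q)$ and $z(0)=0$, we have

$$z\in L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))\cap C([0,T];H_0^1(\Omega)).$$

We define

$$\rho(t)=\min\{\varepsilon,T-t\},\qquad\tau(t)=\min\{t,\rho(t)\},\qquad\omega(t)=e^{-t}\rho(t)^2,$$

$$\mathcal D=\int_Q\omega\Big(\frac{z^2}{\tau^2}+|\partial_tz|^2+v^2+|\nabla z|^2\Big).$$

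We have $\omega\le\lambda$ and $\omega\le-\omega'\le3\sqrt\omega$. Moreover $\omega/\tau^2\le1+\omega/t^2$. As $\omega$ is decreasing and $z(0)=0$, Hardy's inequality gives

$$\int_Q\omega\frac{z^2}{\tau^2}\le\|z\|_Q^2+4\int_Q\omega|\partial_tz|^2.\tag{26}$$

In particular $\mathcal D<\infty$. The constants below are independent of $\lambda$, $\eta$ and $(y,u)$.

*Step 1: Localization.* Define $t_i$, $i\in\mathbb Z$, by $t_0=T/2$ and $t_{i+1}=t_i+\tau(t_i)/8$. This sequence increases from 0 to $T$. Let $\theta_i$ be the piecewise linear hat functions of this grid, and put $\tau_i=\tau(t_i)/4$. Since $\tau$ is 1-Lipschitz, $\theta_i$ has compact support in $I_i=(t_i-\tau_i,t_i+\tau_i)$, and these intervals have bounded overlap. Furthermore, $\tau$, $\rho$ and $\omega$ are comparable to their values at $t_i$ when $|t-t_i|\le2\tau_i$.

The functions $\psi_{ij}=\theta_i(t)\chi(x/\sqrt{\tau_i}-j)$, $j\in\mathbb Z^n$, form a partition of unity in $Q$. The sets

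$$Q_{ij}=\{x\in\Omega:|x/\sqrt{\tau_i}-j|<4\}\times I_i$$

have bounded overlap.

We pass to the variables $x/\sqrt{\tau_i}-j$ and $(t-t_i)/\tau_i$, and take $b=\bar y$ and $p=\bar\varphi/\rho(t_i)$. By (4) and (10), in the new variables $b$, $p$, $\partial_tb-\Delta b$ and $\partial_tp+\Delta p$ are uniformly bounded in $\Omega_{\tau_i}\times(-2,2)$. The local $W_q^{2,1}$ estimates up to the lateral boundary [11, Chapter IV], with $q>\max\{n+2,2m\}$, then give (24) with a uniform $L$. Here $\theta$ may be $\theta_i$ or $\theta_i\,\omega/\omega(t_i)$.

Let $\eta>0$. Since $\tau_i\le\varepsilon$, Lemma 4 applies to all the cylinders if $\lambda$ is small, with $\tau_iv$ in place of $v$. We return to the original variables and use $\rho(t_i)\tau_i\le C\omega(t_i)$. The result is

$$\Big|\int\psi_{ij}\bar\varphi R\Big|+\Big|\int\psi_{ij}\,\omega R\,\partial_t\bar y\Big|\le C\eta\int_{Q_{ij}}\omega\Big(\frac{z^2}{\tau^2}+|\partial_tz|^2+v^2+|\nabla z|^2\Big).$$

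Put $\Theta_k=\sum_{|i|\le k}\theta_i$. Adding these inequalities, we get for every $k$

$$\Big|\int_Q\bar\varphi R\Big|+\Big|\int_Q\Theta_k\,\omega R\,\partial_t\bar y\Big|\le C\eta\,\mathcal D.\tag{27}$$

*Step 2: Estimate of $\mathcal D$.* The function $E(t)=\int_\Omega(\frac12|\nabla z|^2+F(\bar y,z))\,dx$ is bounded and tends to zero as $t\to0$. This follows from (13) and the embedding $H_0^1(\Omega)\subset L^{m+1}(\Omega)$. As in (25), $E$ is locally absolutely continuous in $(0,T)$, with

$$E'=\int_\Omega\big[(v-\partial_tz)\partial_tz+R\,\partial_t\bar y\big]dx.$$

We multiply by $\Theta_k\omega$, integrate by parts and let $k\to\infty$. The term $\int\Theta_k'\omega E$ tends to zero. Indeed, $\|\Theta_k'\|_{L^1}=2$, the support of $\Theta_k'$ approaches $\{0,T\}$, and $\omega E$ vanishes at both ends. With (27) we obtain

$$\int_Q\omega|\partial_tz|^2+\int_0^T(-\omega')E\,dt\le\int_Q\omega v\,\partial_tz+C\eta\,\mathcal D.$$

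Inequality (19), used in $\Omega$ with $\zeta=1$ and parameter 1, gives

$$E\ge c\|\nabla z\|_\Omega^2-C\int_\Omega|z|\big(|z|+|v|+|\partial_tz|\big)dx.$$

From $\omega\le-\omega'\le3\sqrt\omega$ and Young's inequality we deduce

$$\int_Q\omega\big(|\partial_tz|^2+|\nabla z|^2\big)\le C\big(\|z\|_Q^2+\lambda\|v\|_Q^2\big)+C\eta\,\mathcal D.$$

For small $\eta$, this and (26) imply $\mathcal D\le C(\|z\|_Q^2+\lambda\|v\|_Q^2)$. Inserting this bound in (27), and decreasing $\eta$ if necessary, we arrive at (12). □

**Remark 1** In the situation of Theorem 1 or 2 we have $1-\bar\varphi\,\partial_y^2a(x,t,\bar y)\ge1/2$ for small $\lambda$. Hence the usual second order sufficient condition holds automatically. Inequality (5) also gives global stability. If $(\tilde y,\tilde u)$ solves the problem for any other target $\tilde y_d\in L^2(Q)$, then $J_\lambda(\tilde y,\tilde u)-J_\lambda(\bar y,\bar u)\le\int_Q(\tilde y_d-y_d)(\tilde y-\bar y)$. Therefore

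$$\|\tilde y-\bar y\|_Q^2+\lambda\|\tilde u-\bar u\|_Q^2\le16\,\|\tilde y_d-y_d\|_Q^2.$$

## 5 About the Sharpness of the Exponent

In this section we prove Theorem 3. Thus $n\in\{2,3\}$, $\Omega=B_2$, $A=-\Delta$ and $y_0=0$. The nonlinearity satisfies $a(0)=0$ and $a(y)=-|y|^{m-1}y+o(|y|^m)$. We denote by $|\mathbb S|$ the measure of the unit sphere, and we set

$$\ell=\lambda^{1/4}=\sqrt\varepsilon,\qquad s=\frac{|x|-1}\ell,\qquad\mathcal A(w)=-\Delta w+a(w),\qquad\mathcal I_\lambda(w)=\|w-y_d\|_\Omega^2+\|\varepsilon\mathcal A(w)\|_\Omega^2.$$

To define the target, let $c_*=e^{-3\pi/4}/(2\sqrt2)$ and $Y_d=c_*+\mathbf 1_{(-\infty,0)}$. The convex functional

$$j(Y)=\int_{\mathbb R}\big[(Y-Y_d)^2+(Y'')^2\big]ds$$

attains its minimum $j_0>0$ at the bounded solution of $Y_0''''+Y_0=Y_d$. For $s\ge0$ this solution is given by

$$Y_0(s)=c_*+\tfrac12e^{-s/\sqrt2}\cos(s/\sqrt2),\qquad Y_0(-s)=2c_*+1-Y_0(s).$$

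The constant $c_*$ has been chosen so that, at $s_0=3\sqrt2\pi/4$,

$$Y_0(s_0)=Y_0'(s_0)=0,\qquad Y_0''(s_0)=c_*>0.\tag{28}$$

Given $h>0$, let $y_d$ be a radial function which equals $h(c_*+1)$ for $|x|<1$ and $hc_*$ for $1<|x|<3/2$, is smooth for $|x|>1$, and vanishes near $\Gamma$. Take $\chi_1\in C_c^\infty(1/2,3/2)$ equal to 1 near 1, and put

$$w_0=y_d+h\chi_1(|x|)(Y_0-Y_d)(s)\in W^{2,\infty}(\Omega)\cap H_0^1(\Omega).$$

Uniformly in $\Omega$ we have

$$w_0-y_d=h(Y_0-Y_d)(s)+O(\ell),\qquad\varepsilon\Delta w_0=hY_0''(s)+O(\ell).\tag{29}$$

Hence $\mathcal I_\lambda(w_0)=\ell\,(|\mathbb S|h^2j_0+o(1))$. We will show that radial pairs cannot improve on this value per unit time, while nonradial pairs can. We fix an even function $\chi_0\in C_c^\infty(-1,1)$ equal to 1 in $[-1/2,1/2]$. The symbol $C_m$ denotes constants that depend only on $m$.

### 5.1 Two Bounds for the Cost

**Lemma 5** *If $(y_\lambda,u_\lambda)$ are radial admissible pairs, then $\liminf_{\lambda\to0}2\ell^{-1}J_\lambda(y_\lambda,u_\lambda)\ge T|\mathbb S|h^2j_0$.*

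*Proof* We may work along a sequence with $J_\lambda(y_\lambda,u_\lambda)\le C\ell$, and we drop the index. The energy $E=\int_\Omega(\frac12|\nabla y|^2+F(0,y))\,dx$ is absolutely continuous in $[0,T]$. It satisfies $E(0)=0$ and $E'=\int_\Omega\mathcal A(y)\partial_ty\,dx$. Since $u=\partial_ty+\mathcal A(y)$, we have $\|u\|_\Omega^2\ge\|\mathcal A(y)\|_\Omega^2+2E'$. With $\theta(t)=1-(t/T)^k$, $k\geq 1$, this gives

$$\|u\|_Q^2\ge\int_0^T\big(\theta^2\|\mathcal A(y)\|_\Omega^2+4\theta|\theta'|E\big)dt.$$

By (19), $E\ge c\|\nabla y\|_\Omega^2-C\|y\|_\Omega(\|y\|_\Omega+\|\mathcal A(y)\|_\Omega)$. As $\|y\|_Q$ is bounded, Young's inequality yields

$$2J_\lambda(y,u)\ge(1-\varepsilon)\int_0^T\big(\theta^2\mathcal I_\lambda(y(t))+c\,\theta|\theta'|\lambda\|\nabla y(t)\|_\Omega^2\big)dt-C_k\varepsilon.$$

We can now apply Fatou's lemma and then let $k\to\infty$. So it suffices to prove the following claim: if the radial functions $w\in H^2(\Omega)$ satisfy $\mathcal I_\lambda(w)+\lambda\|\nabla w\|_\Omega^2\le C\ell$ along a sequence $\lambda\to0$, then $\liminf\ell^{-1}\mathcal I_\lambda(w)\ge|\mathbb S|h^2j_0$.

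Write $w=Y(s)$ and $\varepsilon\mathcal A(w)=g(s)$. Then $Y$, $g$ and $\ell Y'$ are bounded in $L^2_{\rm loc}(\mathbb R)$, and

$$-Y''+\varepsilon a(Y)=g+\frac{n-1}{1+\ell s}\,\ell Y'.$$

In dimension one (6) holds for every $m$. Lemma 3, with $\tau=\varepsilon$ and $b=0$, shows that $Y$ is bounded in $H^1_{\rm loc}(\mathbb R)$. Thus $\varepsilon a(Y)$ and $\ell Y'$ tend to zero in $L^2_{\rm loc}(\mathbb R)$. Along a subsequence realizing the lower limit, $Y\rightharpoonup Y_*$ and $g\rightharpoonup-Y_*''$ locally. By lower semicontinuity, the lower limit is at least $|\mathbb S|h^2j(Y_*/h)\ge|\mathbb S|h^2j_0$. □

The second lemma estimates the cost of reaching a given steady state.

**Lemma 6** *Let $w_1,w_2\in W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$ and $\gamma_1,\gamma_2>0$ depend on $\lambda$ and satisfy*

$$\|w_2\|_\Omega\le\gamma_1\le\varepsilon\gamma_2,\qquad\|\Delta w_2\|_\Omega+\||w_2|^m\|_\Omega\le\gamma_2,\qquad\|w_1\|_\infty+\varepsilon\|\Delta w_1\|_\Omega+\gamma_1=O(1).$$

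*Then $2\inf(\mathrm P_\lambda)\le T\,\mathcal I_\lambda(w_1+w_2)+C_m\lambda\gamma_1\gamma_2+O(\varepsilon)$ as $\lambda\to0$.*

*Proof* Take $y=\theta_1(t)w_1+\theta_2(t)w_2$ and $u=\partial_ty+\mathcal A(y)$. Here $\theta_1$ grows linearly from 0 to 1 in $(0,\varepsilon)$, $\theta_2$ does so in $(\varepsilon,\varepsilon+\gamma_1/\gamma_2)$, and both are constant before and after these intervals. In the first interval $\|u\|_\Omega=O(1/\varepsilon)$. In the second one $\|u\|_\Omega\le C_m\gamma_2+O(1/\varepsilon)$, because $|a(y)|\le2|y|^m+C$. In both of them $\|y\|_\Omega=O(1)$. Afterwards $y=w_1+w_2$. Integration in time gives the result. □

### 5.2 Case $n=3$

Let $a(y)=-y^5$ and $h=1$. The function $k(\xi)=-\chi_0(|\xi|)/|\xi|$ belongs to $L^2(\mathbb R^3)$, and $\Delta k=4\pi\delta_0+k_1$ with $k_1\in C_c^\infty(B_1)$. With $Y_0$ and $Y_d$ evaluated at $s_0+\xi_1$, we define

$$\Phi(q)=\int_{B_1}\big[(Y_0-Y_d+qk)^2+(Y_0''+qk_1)^2\big]d\xi.$$

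From $Y_0''''+Y_0=Y_d$ and (28) we get $\Phi'(0)=-8\pi Y_0''(s_0)<0$. We fix $q>0$ with $\Phi(q)<\Phi(0)$.

Define $\mu>0$ by $3\mu^2=\varepsilon q^4$, and let

$$U(\xi)=-q\,\chi_0(|\xi|)\,(|\xi|^2+\mu^2)^{-1/2}.$$

This is a truncated Aubin–Talenti function [16], and $-\Delta U=\varepsilon U^5$ in $B_{1/2}$. On the sphere $|x|=1+\ell s_0$ we choose a maximal family of points $x_i$ with mutual distances at least $2\ell$. Their number is comparable to $\ell^{-2}$. We put

$$w_1=w_0,\qquad w_2=\sum_iU\Big(\frac{x-x_i}\ell\Big).$$

Near $x_i$ we use the variable $\xi=(x-x_i)/\ell$, with the first axis pointing along $x_i$. In $B_{1/2}$,

$$\varepsilon\mathcal A(w_0+w_2)=-\Delta_\xi w_0-\varepsilon\big[(w_0+U)^5-U^5\big].$$

By (28) we have $|w_0|\le C|\xi|^2$. So the last term is bounded by $C\varepsilon/(|\xi|^2+\mu^2)$, which is uniformly bounded and tends to zero for $\xi\ne0$. In $B_1\setminus B_{1/2}$, $U$ converges smoothly to $qk$. Hence, in $L^2(B_1)$,

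$$w_0+w_2-y_d\to Y_0-Y_d+qk,\qquad\varepsilon\mathcal A(w_0+w_2)\to-(Y_0''+qk_1).$$

Thus each point $x_i$ changes $\mathcal I_\lambda(w_0)$ by the same amount $\ell^3(\Phi(q)-\Phi(0)+o(1))$. Consequently, for some $c>0$ and all small $\lambda$,

$$\mathcal I_\lambda(w_1+w_2)\le\ell\,(|\mathbb S|j_0-c).$$

Since $\mu$ is a fixed multiple of $\ell$, we have $\|w_2\|_\Omega^2\le C\ell$, $\|\Delta w_2\|_\Omega^2\le C\ell^{-3}\mu^{-3}\le C\ell^{-6}$ and $\|w_2^5\|_\Omega^2\le C\ell\mu^{-7}\le C\ell^{-6}$. Lemma 6 applies with $\gamma_1=C\ell^{1/2}$ and $\gamma_2=C\ell^{-3}$, and $\lambda\gamma_1\gamma_2=O(\ell^{3/2})$. Therefore

$$\limsup_{\lambda\to0}2\ell^{-1}\inf(\mathrm P_\lambda)<T|\mathbb S|j_0.$$

By Lemma 5, no radial pair is optimal for small $\lambda$. This proves Theorem 3 (i).

### 5.3 Case $n=2$

Let $m\ge9$. The equation $-\Delta W=W^m$ has a positive solution in $H_0^1(\mathbb R\times(0,\pi))$ that is even in $\xi_1$; see [3, 9]. By odd reflection we obtain a classical solution of

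$$-\Delta W=|W|^{m-1}W\quad\text{in }Z=\mathbb R\times(\mathbb R/2\pi\mathbb Z),$$

which tends to zero at infinity. By Poincaré's inequality, $I(\xi_1)=\int_0^\pi W^2d\xi_2$ satisfies $I''\ge I$ for large $|\xi_1|$. Together with local elliptic estimates, this shows that $W$ and its derivatives up to order two decay exponentially. We set $V=m|W|^{m-1}$.

The next lemma expresses that the filament $W$ can absorb a nonzero flux. The function $G$ takes care of a possible kernel of $-\Delta-V$. It is the only reason for the lower order term in Theorem 3 (ii).

**Lemma 7** *There exist $G\in C_c^\infty(\mathbb R)$ with support in $(0,\infty)$, a function $\psi\in C^2(Z)$ and a constant $\psi_\infty$ such that*

$$-\Delta\psi-V\psi=G(W)\quad\text{in }Z,$$

*and $\psi-|\xi_1|-\psi_\infty$ decays exponentially as $|\xi_1|\to\infty$, together with its derivatives up to order two.*

*Proof* Let $\mathcal L=-\Delta-V$. Let $\mathcal H$ be the Hilbert space of functions on $Z$, even in $\xi_1$, for which

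$$\|\phi\|_{\mathcal H}^2=\int_Z|\nabla\phi|^2+\int_{\{|\xi_1|<1\}}\phi^2<\infty.$$

Its elements satisfy $\int\phi^2d\xi_2\le C(1+|\xi_1|)\|\phi\|_{\mathcal H}^2$. Hence the bilinear form of $\mathcal L$ is a compact perturbation of the scalar product, and its kernel $\mathcal N$ has finite dimension. If $g\in C^1(Z)$ is even in $\xi_1$ and decays exponentially with its gradient, then $\mathcal L\phi=g$ has a solution in $\mathcal H$ if and only if $\int_Zg\phi'=0$ for all $\phi'\in\mathcal N$.

For any such solution, $\Delta\phi$ decays exponentially and $\nabla\phi\in L^2(Z)$. A Fourier expansion in $\xi_2$ and Schauder estimates show that $\phi$ converges exponentially in $C^2$ to a constant $\phi_\infty$.

Let $\psi_0(\xi_1)$ be smooth, even, and equal to $|\xi_1|$ for $|\xi_1|\ge1$. Green's formula gives $\int_Z\phi\,\mathcal L\psi_0=-4\pi\phi_\infty$ for $\phi\in\mathcal N$. We look for $\psi$ in $\psi_0+\mathcal H$. So it suffices to find $G\in C_c^\infty(0,\infty)$ with

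$$\int_ZG(W)\phi=-4\pi\phi_\infty\quad\forall\phi\in\mathcal N.$$

Since $\mathcal N$ has finite dimension, such a $G$ exists provided that $\phi_\infty=0$ for every $\phi\in\mathcal N$ orthogonal to all the functions $G(W)$. For such a $\phi$ and every $t>0$, an approximation of $\mathbf 1_{(t,\infty)}$ gives

$$0=\int_{\{W>t\}}\phi=\phi_\infty|\{W>t\}|+\int_{\{W>t\}}(\phi-\phi_\infty).$$

The last integral is bounded, whereas $|\{W>t\}|\to\infty$ as $t\to0$. Hence $\phi_\infty=0$. □

*Step 1: A better profile.* Let $k(s)=|s-s_0|\chi_0(s-s_0)$. Then $k''=2\delta_{s_0}+k_1$, where $k_1$ is smooth and vanishes for $|s-s_0|\le1/2$. As in Sect. 5.2,

$$j_q:=\int_{\mathbb R}\big[(Y_0-Y_d+qk)^2+(Y_0''+qk_1)^2\big]ds=j_0-4c_*q+O(q^2).$$

We fix $q>0$ with $j_q<j_0$. The number $h$ will be chosen at the end, in terms of $m$ and $T$ only. The constants in the symbols $O(\cdot)$ may depend on it.

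*Step 2: The nonlinearity and the competitor.* For $\nu\ge1$ let $\varepsilon_\nu=2^{-3^\nu}$, $\lambda_\nu=\varepsilon_\nu^2$, $\ell_\nu=\sqrt{\varepsilon_\nu}$, and

$$r_\nu=1+\ell_\nu s_0,\qquad d_\nu=r_\nu\varepsilon_\nu,\qquad K_\nu=d_\nu^{-2/(m-1)},\qquad\alpha_\nu=hq\,d_\nu/\ell_\nu.$$

We define

$$a(y)=-|y|^{m-1}y-\sum_{\nu\ge1}\alpha_\nu d_\nu^{-2}\,G(y/K_\nu).\tag{30}$$

The sum is locally finite and vanishes near $y=0$. Since $K_{\nu+1}/K_\nu\to\infty$, at most one term is nonzero at any large $y$, and $y$ is then comparable to $K_\nu$. Moreover $\alpha_\nu d_\nu^{-2}=(\alpha_\nu/K_\nu)K_\nu^m=o(K_\nu^m)$. Hence $a$ has the form required in Theorem 3 (ii).

We take $\lambda=\lambda_\nu$ and omit the index in $\varepsilon$, $\ell$, $d$, $K$ and $\alpha$. In polar coordinates $(r,\vartheta)$ we set

$$\xi_1=\frac{r-r_\nu}d,\qquad\xi_2=\frac\vartheta\varepsilon.$$

The point $\xi\in Z$ is well defined, because $1/\varepsilon$ is an integer. Note that $s-s_0=d\xi_1/\ell$. We put

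$$w_1=w_0+\alpha\,\chi_0(s-s_0)\psi(\xi),\qquad w_2=K\chi_0(s-s_0)W(\xi),\qquad w=w_1+w_2.$$

*Step 3: The residual.* We claim that, for some $c>0$ and all large $\nu$,

$$\big|w-y_d-h(Y_0-Y_d+qk)(s)\big|+\big|\varepsilon\mathcal A(w)+h(Y_0''+qk_1)(s)\big|\le\big(C_mK+O(1)\big)e^{-c|\xi_1|}+O(\ell).\tag{31}$$

The bound for the first term follows from (29) and from $\alpha\psi=hq|s-s_0|+O(\ell)$.

Where $|s-s_0|\ge1/2$, the functions $W$ and $\psi-|\xi_1|-\psi_\infty$ are exponentially small in $1/\ell$, with their derivatives. There we also have $a(w)=O(1)$ and $\alpha\psi_\infty=O(\ell)$. So the bound for the second term follows from (29).

It remains to consider $|s-s_0|\le1/2$, where $w_1=hY_0+\alpha\psi$ and $w_2=KW$. In this region

$$\Delta=d^{-2}\Delta_\xi+O(d^{-1})\,\partial_{\xi_1}+O(d^{-1}|\xi_1|)\,\partial_{\xi_2}^2,$$

with absolute constants. Hence

$$-\varepsilon\Delta w=-hY_0''+\varepsilon d^{-2}\big[K|W|^{m-1}W+\alpha V\psi+\alpha G(W)\big]+e_1,\qquad|e_1|\le C_mKe^{-c|\xi_1|}+O(\ell).$$

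By (28), $Y_0=O(\varepsilon\xi_1^2)$ and $w_1=O(\ell(1+|\xi_1|))$. Also $w_1=O(1)$ and $K^{m-1}=d^{-2}$. Taylor's formula gives

$$\begin{aligned}\varepsilon|w|^{m-1}w&=\varepsilon d^{-2}\big[K|W|^{m-1}W+Vw_1\big]+O\big(\varepsilon|KW|^{m-2}w_1^2+\varepsilon|w_1|^m\big)\\&=\varepsilon d^{-2}\big[K|W|^{m-1}W+\alpha V\psi\big]+O(e^{-c|\xi_1|})+O(\varepsilon).\end{aligned}$$

Finally, we evaluate the sum in (30) at $w$. The terms with index larger than $\nu$ vanish, because $|w|=O(K)$. Those with smaller index add up to $O(\ell_{\nu-1}^{-3})=O(\ell^{-1})$, so they contribute $O(\ell)$ after multiplication by $\varepsilon$. The remaining term contributes $\varepsilon\alpha d^{-2}G(W+w_1/K)$. Both $G(W+w_1/K)$ and $G(W)$ vanish unless $\xi_1=O(1)$, and then $w_1=O(\ell)$. As $\varepsilon\alpha d^{-2}=O(1/\ell)$, this contribution equals $\varepsilon\alpha d^{-2}G(W)+O(e^{-c|\xi_1|})$.

All the terms with the factor $\varepsilon d^{-2}$ cancel in $\varepsilon\mathcal A(w)$, and (31) follows.

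*Step 4: Conclusion.* Now we use the hypothesis $m\ge9$. It gives $K\le\varepsilon^{-1/4}$, that is, $K^2\varepsilon\le\ell$. Since $\|e^{-c|\xi_1|}\|_\Omega^2\le C_m\varepsilon$, we deduce from (31) that

$$\mathcal I_\lambda(w)^{1/2}\le\ell^{1/2}\big(h\sqrt{2\pi j_q}+C_m+o(1)\big).$$

Furthermore, $\varepsilon\Delta w_1=O(1+\ell^{-1}e^{-c|\xi_1|})$, so that $\varepsilon\|\Delta w_1\|_\Omega=O(1)$. Lemma 6 applies with $\gamma_1=C_mK\varepsilon^{1/2}$ and $\gamma_2=C_mK\varepsilon^{-3/2}$, and $\lambda\gamma_1\gamma_2\le C_m\ell$. Therefore

$$\limsup_{\nu\to\infty}2\ell_\nu^{-1}\inf(\mathrm P_{\lambda_\nu})\le T\big(h\sqrt{2\pi j_q}+C_m\big)^2+C_m.$$

Since $j_q<j_0$ and $C_m$ does not depend on $h$, we can fix $h$ so that the right hand side is smaller than $2\pi Th^2j_0$. By Lemma 5, $(\mathrm P_{\lambda_\nu})$ has no radial solution for large $\nu$. This proves (ii).

In both cases the problem is invariant under rotations. If it has a solution, this solution is not radial, and its orbit under $SO(n)$ is a connected subset of $L^2(Q)^2$ with more than one point. Hence there are uncountably many solutions. The proof of Theorem 3 is complete. □
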